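# What Does Distributionally Robust Policy Gradient Optimize?

Claude

*Autonomous unpublished manuscript*

## Abstract

The DROPO algorithm of Yang et al. (2023) refits a robust reward model to the current policy before every policy gradient step, so its objective keeps changing. We identify what this loop optimizes. The answer depends on the mean $\mu_0$ of the base distribution. Let rewards lie in $[0,1]$. For $\mu_0\le 0$, the loop with natural gradient steps and clipped predictions globally maximizes a worst-case mean-square value. For every $\mu_0>0$, including the recommended midpoint, DROPO can converge to the worst action despite infinite data and a well-specified model.

Anchoring the base mean one unit below the predicted value repairs the method. It then solves any convex pessimistic policy problem with $K$ actions to accuracy $2\log K/T$ in $T$ fits, without averaging policies. Deterministic methods using the usual pessimistic critic cannot beat order $T^{-1/2}$. With $d$ misspecified linear features and $N$ samples, the limiting expected regret is at most $\varepsilon\zeta+\frac12Y\sqrt{d/N}$. Here $\varepsilon$ and $\zeta$ are the approximation errors of the reward and of the comparator's importance weight, and $Y$ is the comparator's feature coverage. The term $\varepsilon\zeta$ is minimax optimal, including its constant.

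## 1 INTRODUCTION

An offline contextual bandit learner must judge actions that its log rarely contains. A common safeguard is to let the reward model depend on the policy being judged. Pessimistic actor-critic methods use the plausible model with the lowest value (Xie et al., 2021; Zanette et al., 2021). Actor and critic then play a zero-sum game, and the objective is clear.

DROPO (Yang et al., 2023) is built differently. Its reward model minimizes a worst-case log loss, which pulls predictions toward a base distribution wherever the current policy outweighs the logging policy. Its actor ascends the predicted reward. These goals are not opposed, and the actor ignores its own effect on the model. The existing analysis bounds the gradient norm up to a floor that does not vanish with more data. This leaves a basic question: *which policy does the loop of refitting and updating select?*

Our contributions are the following.

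- **The objective.** If the base mean is at or below the reward range, the clipped natural gradient loop maximizes a worst-case mean square of the per-context values (Theorem 4.1).
- **A sharp threshold.** Every larger base mean in the reward range can lead to the worst action. This also holds for the original method, with its fitted variance and plain policy gradient (Theorem 4.3).
- **A faster critic.** An anchored base mean gives a pessimistic algorithm with error $2\log K/T$. This improves the $\sqrt{\log K/T}$ rate of existing pessimistic actor-critics, and we prove that their critic cannot match it (Theorem 4.5 and Proposition 4.6).
- **Optimal robustness to misspecification.** The anchored method pays only the product of two approximation errors, with the best possible constant (Theorems 4.7 and 4.8).

## 2 RELATED WORK

**Robust Regression for Bandits.** The reward model is due to Chen et al. (2016). Liu et al. (2019) and Guo et al. (2024) use it to evaluate a fixed policy, and Yang et al. (2023) place it inside policy gradient. These works bound estimation errors. None identifies the limit of the loop.

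**Pessimistic Policy Optimization.** The algorithms of Xie et al. (2021) and Zanette et al. (2021) return a mixture of iterates with optimization error of order $\sqrt{\log K/T}$. The extension to parametric actors by Li et al. (2026) also has a $T^{-1/2}$ rate. Feature coverage governs the well-specified linear case (Zanette et al., 2021; Li et al., 2022). Regularization by $\chi^2$-divergence handles $L^2$ reward error at the price of the comparator's full concentrability (Huang et al., 2024, 2025).

Products of approximation errors are familiar from doubly robust evaluation (Robins et al., 2007; Uehara et al., 2021). Jiang and Huang (2020) study optimization when either values or weights are well specified. We obtain the exact minimax product for policy learning.

**Reweighted Least Squares.** The loop turns out to be a relative of Lawson's (1961) algorithm for Chebyshev approximation; see Zhang and Han (2024). Our potential function comes from that tradition, and inequality (A.2) adapts Lemma 4.3 of Ene and Vladu (2019). Their iteration bound, which allows unbounded residuals, has a term quadratic in the inverse accuracy. Rates of $1/T$ for saddle problems are classical with other subroutines, such as mirror-prox steps (Nemirovski, 2004) or entropic proximal steps (Chen and Teboulle, 1993). Here the subroutine is one weighted least-squares fit per round.

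## 3 PROBLEM SETUP

Contexts are drawn from a fully supported distribution $P_x$ on a finite set, whose size enters no upper bound. There are $K\ge2$ actions. Rewards lie in $[0,1]$ and have mean $r(x,a)$. The log consists of $N$ i.i.d. triples $(x_i,a_i,R_i)$ from a logging policy $\beta>0$. As in Yang et al. (2023), $\beta$ and $P_x$ are available to the learner. We treat expectations over them as exact.

Write $\mathbb E_\pi$ for expectation over $x\sim P_x$, $a\sim\pi(\cdot|x)$, and set
$$V^\pi=\mathbb E_\pi r,\qquad f(x,\pi)=\sum_a\pi(a|x)f(x,a),\qquad w_\pi=\pi/\beta .$$
The inner product is $\langle f,g\rangle=\mathbb E_\beta[fg]$, with norm $\|\cdot\|$. Thus $\mathbb E_\pi f=\langle w_\pi,f\rangle$.

Let $\phi(x,a)\in\mathbb R^d$ be features with $\Lambda=\mathbb E_\beta[\phi\phi^\top]$ invertible. Let $\Pi$ be the orthogonal projection onto their span $\mathcal F$, and let $\Pi^\perp=I-\Pi$. The empirical moments define
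$$\hat m=\phi^\top\Lambda^{-1}\frac1N\sum_iR_i\,\phi(x_i,a_i).$$
This is an unbiased estimate of $\Pi r$, and $\mathbb E\|\hat m-\Pi r\|^2\le N^{-1}\mathbb E_\beta[\phi^\top\Lambda^{-1}\phi]=d/N$.

**The DROPO reward model.** Proposition 4.1 of Yang et al. (2023) gives the Gaussian model associated with a base distribution $\mathcal N(\mu_0,\sigma_0^2)$. Put $c=2\rho_r\sigma_0^2$ and $f=-2\sigma_0^2\boldsymbol\rho_x^\top\phi\in\mathcal F$, where $\rho_r,\boldsymbol\rho_x$ are their parameters. The model becomes
$$\mu=\frac{w_\pi\mu_0+f}{w_\pi+c},\qquad \sigma^2=\frac{\sigma_0^2w_\pi}{w_\pi+c}. \tag{3.1}$$
With zero slack, $f$ and $c$ solve the moment equations
$$\Pi\mu=\hat m,\qquad \mathbb E_\beta[\mu^2+\sigma^2]=\frac1N\sum_iR_i^2. \tag{3.2}$$
For a given $c>0$, the conditions on $\mu$ say that $w_\pi(\mu-\mu_0)+c\mu\in\mathcal F$ and $\Pi\mu=\hat m$. These are the optimality conditions of
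$$\min_{\mu:\ \Pi\mu=\hat m}\ \tfrac12\mathbb E_\pi(\mu-\mu_0)^2+\tfrac c2\|\Pi^\perp\mu\|^2. \tag{3.3}$$

**Penalties.** A *penalty* is a proper, lower semicontinuous, convex function $\Omega$ that is infinite unless $0\le\mu\le1$. One example is the convex indicator of a nonempty closed convex uncertainty set, which is zero on the set and infinite elsewhere. Another is
$$\Omega_{c,\lambda}(\mu)=\frac c2\|\Pi^\perp\mu\|^2+\frac1{2\lambda}\|\Pi\mu-\hat m\|^2,\qquad 0\le\mu\le1 .$$
Here $\lambda$ is a slack parameter, and $\lambda=0$ denotes the constraint in (3.3).

## 4 THE OBJECTIVE OF THE REFITTING LOOP

We study two versions of the loop. Both use the natural policy gradient step for softmax policies (Kakade, 2001).

---
**Algorithm 1** DROPO with a fixed or anchored base mean

**Inputs:** a penalty $\Omega$ and a step size $\eta$. Let $\pi_1$ be uniform.

For $t=1,\dots,T$:

1. Fit the reward model in one of two ways.
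   - *Fixed base:* set $b_t\equiv\mu_0$, and let $\mu_t$ minimize $\frac12\mathbb E_{\pi_t}(\mu-\mu_0)^2+\Omega(\mu)$.
   - *Anchored base:* let $(\mu_t,b_t)$ minimize $\frac12\mathbb E_{\pi_t}(\mu-b)^2+\mathbb E_x b+\Omega(\mu)$, where $b$ is a function of $x$ alone.
2. Update $\pi_{t+1}(a|x)\propto\pi_t(a|x)\,e^{\eta\mu_t(x,a)}$.

**Output:** $\hat\pi_T(a|x)\propto\pi_T(a|x)\,\big(\mu_T(x,a)-b_T(x)\big)$. In a context where these weights all vanish, keep $\pi_T$.

---

Minimizing over $b$ shows that the anchored base mean is $b_t(x)=\mu_t(x,\pi_t)-1$. For $\Omega=\Omega_{c,\lambda}$, the optimality conditions of either version give
$$\mu_t=\operatorname{clip}_{[0,1]}\frac{w_{\pi_t}b_t+f_t}{w_{\pi_t}+c}\qquad\text{for some }f_t\in\mathcal F .$$
This is the predictor (3.1), clipped to the reward range.

### 4.1 A Base Mean Below the Rewards

Define the worst-case mean-square value
$$U(\pi)=\min_\mu\Big\{\tfrac12\mathbb E_x\big(\mu(x,\pi)-\mu_0\big)^2+\Omega(\mu)\Big\}.$$

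**Theorem 4.1.** *Let $\Omega$ be any penalty and let $\mu_0\le0$. Run Algorithm 1 with a fixed base and $\eta=1/(1-\mu_0)$. With $\delta=(1-\mu_0)^2\log K/T$,*
$$\max_\pi U(\pi)-U(\hat\pi_T)\le\delta,\qquad \max_\pi U(\pi)-U(\pi_T)\le\delta+\sqrt{\delta/2}.$$

The proof is in Appendices A.1 and A.2.

**Remark 4.2.** With one context and an uncertainty set, the maximizers of $U$ are exactly the maximin policies. Robustness in log loss thus becomes robustness in value through the feedback. With several contexts, the mean square also rewards variation in value across contexts.

### 4.2 A Base Mean Inside the Reward Range

Consider one context, an infinite log, and features with $1,r\in\mathcal F$. For $\Omega_{c,0}$ we have $U(\pi)\le\frac12(V^\pi-\mu_0)^2$, with equality at $\pi=\beta$. So when $\mu_0\le0$, every limit point of the loop is at least as good as the logging policy. This fails as soon as $\mu_0>0$.

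**Theorem 4.3.** *Fix $\mu_0\in(0,1]$, $\sigma_0>0$, and one of the following fits:*

- *the original fit (3.1)–(3.2);*
- *the fit (3.3) with a fixed $c>0$, with or without the restriction $0\le\mu\le1$.*

*There is a problem with one context, three actions, $\beta>0$ and $1,r\in\mathcal F$, on which the following hold with an infinite log and every step size $\eta>0$.*

1. *The natural gradient loop converges to the worst action from every fully supported initial policy.*
2. *The loop with exact plain softmax gradients converges to the worst action from both the logging policy and the uniform policy.*

*The worst action has value $0$, whereas $V^\beta\ge\mu_0/4$.*

The proof is in Appendix A.3. Ordinary least squares recovers $r$ exactly on this problem. The theorem is consistent with the stationarity bound of Yang et al. (2023), since softmax gradients vanish near every deterministic policy. The next result explains the failure.

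**Proposition 4.4.** *Take one context, any $\mu_0\in\mathbb R$, and the fit (3.3) with fixed $c>0$. Along the natural gradient flow $\dot\pi=\pi\,(\mu-\mathbb E_\pi\mu)$, the following ratio is nondecreasing:*
$$S(\pi)=\frac{\mathbb E_\pi\hat m-\mu_0}{\sqrt{1+\|\Pi^\perp w_\pi\|^2/c}} .$$

The proof is also in Appendix A.3. The quantity $S$ is a safety-first ratio in the sense of Roy (1952), with target $\mu_0$. When the estimated value is below the target, the loop can raise $S$ by making the denominator larger. It then seeks out poorly covered actions.

### 4.3 Convergence with an Anchored Base Mean

Define the pessimistic value $J(\pi)=\min_\mu\{\mathbb E_\pi\mu+\Omega(\mu)\}$.

**Theorem 4.5.** *Let $\Omega$ be any penalty. Run Algorithm 1 with an anchored base and $\eta=1/2$, and put $\bar\mu=\frac1T\sum_t\mu_t$. For every $T$ and every policy $\pi$,*
$$J(\pi)\le\mathbb E_\pi\bar\mu+\Omega(\bar\mu)\le J(\hat\pi_T)+\frac{2\log K}T. \tag{4.1}$$

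Neither the step size nor the bound depends on overlap, dimension or the shape of $\Omega$.

For comparison, a *pessimistic critic* for a set $\mathcal M$ takes a policy $\pi$ and returns a minimizer of $\mathbb E_\pi\mu$ over $\mathcal M$.

**Proposition 4.6.** *For each $T\ge1$ there is a $K\le4T$ with the following property. Suppose a deterministic algorithm accesses $\mathcal M$ only through $T$ calls to a pessimistic critic. For some closed convex $\mathcal M\subseteq[0,1]^K$ on one context, and some such critic, its output $\hat\pi$ satisfies*
$$\max_\pi J(\pi)-J(\hat\pi)\ge\frac1{\sqrt{8T}},$$
*where $\Omega$ is the indicator of $\mathcal M$.*

Both results are proved in Appendix A.2. On these instances the anchored loop has error at most $2\log(4T)/T$. The comparison counts critic calls: our critic minimizes a quadratic over $\mathcal M$, and the pessimistic critic minimizes a linear function.

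### 4.4 Regret under Misspecification

For a comparator $\pi^*$, suppose that
$$\|\Pi^\perp r\|\le\varepsilon,\qquad\|\Pi^\perp w_{\pi^*}\|\le\zeta,\qquad\|\Pi w_{\pi^*}\|\le Y. \tag{4.2}$$
The last norm equals the usual feature coverage $\|\mathbb E_{\pi^*}\phi\|_{\Lambda^{-1}}$. When the bounds are tight, the concentrability coefficient is $\|w_{\pi^*}\|^2=Y^2+\zeta^2$.

**Theorem 4.7.** *Run the anchored loop with $\eta=1/2$ and $\Omega_{c,\lambda}$, where $c,\lambda>0$. Under (4.2),*
$$\mathbb E\big[V^{\pi^*}-V^{\hat\pi_T}\big]\le\Big(\sqrt B+\sqrt{2\log K/T}\Big)^2,\qquad B=\frac{(\zeta+c\varepsilon)^2}{4c}+\frac{\lambda Y^2}4+\frac d{4\lambda N}.$$
*For positive $\varepsilon,\zeta,Y$, the choices $c=\zeta/\varepsilon$ and $\lambda=\sqrt{d/N}/Y$ give*
$$B=\varepsilon\zeta+\frac Y2\sqrt{\frac dN}.$$

**Theorem 4.8.** *Let $\varepsilon,\zeta>0$ and $K=1+\lceil\zeta^2\rceil$, with $\varepsilon K\le\sqrt{K-1}$. For every $N$ and every learner, the supremum of the expected regret over $K$-action problems and comparators satisfying (4.2) with $d=Y=1$ is at least $\varepsilon\zeta$.*

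In this range the minimax regret therefore tends to exactly $\varepsilon\zeta$ as $N\to\infty$. An uncertainty set removes the need to know $\zeta$ and $Y$, at the cost of a constant factor.

**Corollary 4.9.** *Let $\mathcal M$ consist of the functions $0\le\mu\le1$ with*
$$\|\Pi\mu-\hat m\|\le\xi,\qquad\|\Pi^\perp\mu\|\le\varepsilon,\qquad\min_{f\in\mathcal F}\|\mu-f\|_\infty\le\varepsilon_\infty .$$
*Run the anchored loop with $\eta=1/2$ and the indicator of $\mathcal M$. If $r\in\mathcal M$, then for all $\pi^*$ simultaneously, each with its own $\zeta$ and $Y$,*
$$V^{\pi^*}-V^{\hat\pi_T}\le2Y\xi+2\min\{\varepsilon\zeta,\ (1+Y)\varepsilon_\infty\}+\frac{2\log K}T .$$

These three results are proved in Appendix A.4. By Markov's inequality, $r$ meets the first constraint with probability at least $1-d/(N\xi^2)$.

**Remark 4.10.** Up to constants and confidence factors, the guarantees compare as follows.

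| Method | Misspecification | Estimation | Optimization |
|---|---|---|---|
| Zanette et al. (2021), horizon one | $(1+Y)\varepsilon_\infty$ | $Y\sqrt{d/N}$ | $\sqrt{\log K/T}$ |
| $\chi^2$ regularization of $\hat m$ (Huang et al., 2025) | $\varepsilon\sqrt{Y^2+\zeta^2}$ | $\sqrt{(Y^2+\zeta^2)d/N}$ | solved directly |
| Corollary 4.9 | $\min\{\varepsilon\zeta,(1+Y)\varepsilon_\infty\}$ | $Y\sqrt{d/N}$ | $\log K/T$ |

Zanette et al. measure $Y$ with the empirical covariance. Their result also covers sequential problems and does not require $\beta$ to be known.

## 5 A SEPARATING EXAMPLE

The gap in the misspecification term reflects a real difference between the algorithms. Take one context, a small $p>0$, and
$$\beta=(p^3,\ p,\ 1-p-p^3),\qquad r=(\tfrac12,\ 0,\ \tfrac14),\qquad\mathcal F=\operatorname{span}\{(1,0,0),(0,3,1)\}.$$
As $p\to0$, $\Pi r$ tends to $(\frac12,\frac34,\frac14)$. So action 2 has the highest fitted reward, even with an infinite log.

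Consider maximizing $\mathbb E_\pi\Pi r$ minus any nonnegative multiple of $\|w_\pi\|^2$, $\|\Pi w_\pi\|$ or $\mathbb E_\pi\|\phi\|_{\Lambda^{-1}}$. These are $\chi^2$ regularization, ellipsoidal pessimism and pointwise pessimism. A maximizer cannot have a larger regularizer than action 2 has. In each case this gives $\pi(1)/\sqrt{\beta(1)}\le1/\sqrt{\beta(2)}$, so $\pi(1)\le p$. The regret is at least $(1-p)/4$ for every tuning.

The optimal policy has $w_{\pi^*}\in\mathcal F$, so $\zeta=0$. By Theorem 4.7, the anchored loop with $c=\lambda=N^{-1/2}$ has vanishing expected regret as $N,T\to\infty$.

## 6 CONCLUSION AND FUTURE WORK

The base mean determines what DROPO optimizes. Below the rewards it yields a robust mean-square objective, and inside their range it can drive the policy to the worst action. Anchoring it gives a pessimistic method that needs fewer critic calls and has optimal sensitivity to misspecification.

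Our positive theorems use natural gradient steps, clipped predictions, exact expectations over contexts, and a penalty held fixed during training. They do not cover a general parametric actor or the variance equation in (3.2). Both extensions remain open.

## References

Chen, G. and Teboulle, M. (1993). Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization*.

Chen, X., Monfort, M., Liu, A., and Ziebart, B. D. (2016). Robust covariate shift regression. *AISTATS*.

Ene, A. and Vladu, A. (2019). Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares. arXiv:1902.06391.

Guo, Y., Liu, H., Yue, Y., and Liu, A. (2024). Distributionally robust policy evaluation under general covariate shift in contextual bandits. *TMLR*.

Huang, A., Block, A., Liu, Q., Jiang, N., Krishnamurthy, A., and Foster, D. J. (2025). Is Best-of-N the best of them? Coverage, scaling, and optimality in inference-time alignment. *ICML*.

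Huang, A., Zhan, W., Xie, T., Lee, J. D., Sun, W., Krishnamurthy, A., and Foster, D. J. (2024). Correcting the mythos of KL-regularization. arXiv:2407.13399.

Jiang, N. and Huang, J. (2020). Minimax value interval for off-policy evaluation and policy optimization. *NeurIPS*.

Kakade, S. M. (2001). A natural policy gradient. *NeurIPS*.

Lawson, C. L. (1961). *Contributions to the Theory of Linear Least Maximum Approximation*. PhD thesis, UCLA.

Li, G., Ma, C., and Srebro, N. (2022). Pessimism for offline linear contextual bandits using $\ell_p$ confidence sets. arXiv:2205.10671.

Li, X., Zhang, Y., and Jiang, N. (2026). Beyond state-wise mirror descent: Offline policy optimization with parametric policies. arXiv:2602.23811.

Liu, A., Liu, H., Anandkumar, A., and Yue, Y. (2019). Triply robust off-policy evaluation. arXiv:1911.05811.

Nemirovski, A. (2004). Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization*.

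Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Robins, J., Sued, M., Lei-Gomez, Q., and Rotnitzky, A. (2007). Comment: Performance of double-robust estimators when "inverse probability" weights are highly variable. *Statistical Science*.

Roy, A. D. (1952). Safety first and the holding of assets. *Econometrica*.

Uehara, M., Imaizumi, M., Jiang, N., Kallus, N., Sun, W., and Xie, T. (2021). Finite sample analysis of minimax offline reinforcement learning. arXiv:2102.02981.

Xie, T., Cheng, C.-A., Jiang, N., Mineiro, P., and Agarwal, A. (2021). Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*.

Yang, Z., Guo, Y., Xu, P., Liu, A., and Anandkumar, A. (2023). Distributionally robust policy gradient for offline contextual bandits. *AISTATS*.

Zanette, A., Wainwright, M. J., and Brunskill, E. (2021). Provable benefits of actor-critic methods for offline reinforcement learning. arXiv:2108.08812.

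Zhang, L.-H. and Han, S. (2024). A convergence analysis of Lawson's iteration for computing polynomial and rational minimax approximations. arXiv:2401.00778.

## A PROOFS OF THE MAIN RESULTS

### A.1 A Potential Function for the Loop

We treat both versions together. For a fixed base, restrict $b$ to equal $\mu_0$ and put $H(\mu,b)=\Omega(\mu)$. For an anchored base, put $H(\mu,b)=\Omega(\mu)+\mathbb E_xb+\frac12$. In both cases $H$ is convex, and the fit at $\pi$ attains
$$G(\pi)=\min_{\mu,b}\Big\{\tfrac12\mathbb E_\pi(\mu-b)^2+H(\mu,b)\Big\}.$$

Let $\nu_t=\mu_t-b_t$. With the step sizes of Theorems 4.1 and 4.5, we have $0\le\nu_t\le1/\eta$. Since $b_t$ does not depend on the action,
$$\pi_{t+1}=\pi_te^{\eta\nu_t}/Z_t,\qquad Z_t(x)=\sum_a\pi_t(a|x)e^{\eta\nu_t(x,a)}.$$
For every admissible $(\mu,b)$, with $\nu=\mu-b$, first-order optimality of the fit gives
$$\mathbb E_{\pi_t}[\nu_t\nu]+H(\mu,b)\ \ge\ \mathbb E_{\pi_t}\nu_t^2+H(\mu_t,b_t)\ =\ G(\pi_t)+\tfrac12\mathbb E_{\pi_t}\nu_t^2. \tag{A.1}$$

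**Lemma A.1.** *$G(\pi_{t+1})\ge G(\pi_t)$.*

*Proof.* Let $q=\pi_{t+1}/\pi_t$. Pointwise, $\frac12q\nu^2\ge\nu_t\nu-\nu_t^2/(2q)$. Take $\mathbb E_{\pi_t}$, add $H(\mu,b)$, apply (A.1), and minimize over $(\mu,b)$. This yields
$$G(\pi_{t+1})\ge G(\pi_t)+\tfrac12\mathbb E_{\pi_t}\big[\nu_t^2(1-1/q)\big]. \tag{A.2}$$
Both $y\mapsto e^{\eta y}$ and $y\mapsto y^2e^{-\eta y}$ are nondecreasing on $[0,1/\eta]$. Within each context, Chebyshev's association inequality under $\pi_t(\cdot|x)$ therefore gives
$$\mathbb E[\nu_t^2/q]=\mathbb E[e^{\eta\nu_t}]\ \mathbb E[\nu_t^2e^{-\eta\nu_t}]\le\mathbb E[\nu_t^2].$$
So the last term of (A.2) is nonnegative. □

Let $k_t(x)=\big(\sum_a\pi_t(a|x)\nu_t(x,a)^2\big)^{1/2}$. Bars denote averages over $t=1,\dots,T$.

**Lemma A.2.** *For all $(x,a)$, we have $\bar\nu(x,a)\le\bar k(x)+\log K/(\eta T)$. Moreover,*
$$\tfrac12\mathbb E_x\bar k^2+H(\bar\mu,\bar b)\le G(\pi_T).$$

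*Proof.* The function $y\mapsto e^{\eta\sqrt y}$ is concave on $[0,\eta^{-2}]$, because its second derivative has the sign of $\eta\sqrt y-1$. Jensen's inequality gives $Z_t\le e^{\eta k_t}$. Hence
$$1\ge\pi_{T+1}(a|x)\ge K^{-1}\exp\big(\eta T(\bar\nu(x,a)-\bar k(x))\big),$$
which is the first claim. By convexity, the left side of the second claim is at most $\frac1T\sum_tG(\pi_t)$. Lemma A.1 bounds this average by $G(\pi_T)$. □

### A.2 Convergence Rates

**Proof of Theorem 4.1.** The function $y^2/2$ is nondecreasing and $(1/\eta)$-Lipschitz on $[0,1/\eta]$. By Lemma A.2, every policy $\pi$ satisfies
$$U(\pi)\le\tfrac12\mathbb E_x\bar\nu(x,\pi)^2+\Omega(\bar\mu)\le\tfrac12\mathbb E_x\bar k^2+\Omega(\bar\mu)+\frac{\log K}{\eta^2T}\le G(\pi_T)+\delta. \tag{A.3}$$

Let $v(x)=\nu_T(x,\pi_T)$ and $D=\mathbb E_{\pi_T}(\nu_T-v)^2$. By definition, $v\hat\pi_T=\pi_T\nu_T$. For any $\nu=\mu-\mu_0$,
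$$\tfrac12\mathbb E_x\nu(x,\hat\pi_T)^2\ge\mathbb E_x\big[v\,\nu(x,\hat\pi_T)-\tfrac12v^2\big]=\mathbb E_{\pi_T}[\nu_T\nu]-\tfrac12\mathbb E_xv^2 .$$
Adding $\Omega(\mu)$ and using (A.1) gives $U(\hat\pi_T)\ge G(\pi_T)+D/2$. With (A.3), this proves the first claim and shows that $D\le2\delta$.

Now repeat the last display with $\pi_T$ in place of $\hat\pi_T$. The right side loses $\mathbb E_{\pi_T}[(\nu_T-v)\nu]$. This averaged covariance is at most $\sqrt D/2$, because $\nu$ takes values in an interval of length one. Hence $U(\pi_T)\ge G(\pi_T)-\sqrt{\delta/2}$, and (A.3) gives the second claim. □

**Proof of Theorem 4.5.** The first inequality in (4.1) holds by the definition of $J$. Lemma A.2 and $\bar k\le(1+\bar k^2)/2$ give
$$\bar\mu(x,a)\le\bar b(x)+\tfrac12+\tfrac12\bar k(x)^2+\frac{2\log K}T .$$
Take $\mathbb E_\pi$, add $\Omega(\bar\mu)$, and use the second part of Lemma A.2. We obtain
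$$\mathbb E_\pi\bar\mu+\Omega(\bar\mu)\le G(\pi_T)+\frac{2\log K}T .$$

Anchoring gives $\nu_T(x,\pi_T)=1$. Thus $\hat\pi_T=\pi_T\nu_T$ and $\mathbb E_{\pi_T}\nu_T^2\ge1$. Inequality (A.1) with $b=0$ now yields $\mathbb E_{\hat\pi_T}\mu+\Omega(\mu)\ge G(\pi_T)$ for every $\mu$. So $G(\pi_T)\le J(\hat\pi_T)$. □

**Proof of Proposition 4.6.** We use a resisting oracle in the manner of Nemirovski and Yudin (1983). Choose a power of two $M$ with $T<M\le2T$, and an $M\times M$ Hadamard matrix $\mathsf H$. The $K=2M$ actions are its columns and their negatives.

For signs $s\in\{\pm1\}^M$, let $\mathcal M$ be the convex hull of the functions $\mu^j(a)=(1+s_ja_j)/2$. Writing $y=\mathbb E_\pi a\in\mathbb R^M$, we have $J(\pi)=(1+\min_js_jy_j)/2$.

The vector $s/\sqrt M$ equals $\mathsf Hz$ for some $z$ with $\|z\|_2=M^{-1/2}$, and hence $\|z\|_1\le1$. It therefore lies in the convex hull of the actions. So $\max_\pi J(\pi)\ge\frac12+\frac1{2\sqrt M}$.

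We assign the signs adaptively. At each query, pick the unassigned index $j$ with the largest $|y_j|$, and choose $s_j$ so that $s_jy_j=-|y_j|$. Whatever the remaining signs turn out to be, $\min_js_jy_j$ is attained at an assigned index. The critic returns the corresponding $\mu^j$.

Treating the output as query $T+1$ forces $J(\hat\pi)\le\frac12$. The gap is at least $1/(2\sqrt M)\ge1/\sqrt{8T}$. □

### A.3 Failure for a Positive Base Mean

**Proof of Theorem 4.3.** Subscripts $1,2,3$ denote actions in this proof. For a small $p>0$, let
$$\phi(a)=(1,a),\qquad r=\mu_0\,(0,\tfrac14,\tfrac12),\qquad\beta=(p^2,\ 1-p-p^2,\ p).$$
Then $V^\beta=\mu_0(1+p-p^2)/4\ge\mu_0/4$.

Actions 1 and 3 have deterministic rewards. The reward of action 2 is a Bernoulli$(r_2)$ draw with probability $\min\{1,\sigma_0^2\}$, and equals $r_2$ otherwise. Its variance $s^2$ lies in $(0,\sigma_0^2/4]$ and does not depend on $p$.

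*Step 1: bounds on $c$.* We claim that there is a $C\ge1$, independent of $p$ and $\pi$, such that
$$0<c\le C\ \text{ always},\qquad c\ge1/C\ \text{ when }\pi_2\ge\tfrac12. \tag{A.4}$$
This is clear for fixed $c$. For the original fit, $\Pi\mu=r$, so the second equation in (3.2) reads
$$\|\mu-r\|^2+\sigma_0^2\,\mathbb E_\beta\frac{w_\pi}{w_\pi+c}=\beta_2s^2. \tag{A.5}$$
A value $c\le0$ with positive variances makes the left side at least $\sigma_0^2$, which is too large.

For $c>0$, comparison with $\mu=r$ in (3.3) gives $\|\mu-r\|^2\le1/c$. The left side of (A.5) is then at most $(1+\sigma_0^2)/c$. Its second term tends to $\sigma_0^2$ as $c\downarrow0$. A root thus exists by continuity, and every root satisfies $c\le2(1+\sigma_0^2)/s^2$.

If $\pi_2\ge\frac12$, the contribution of action 2 to (A.5) gives $\sigma_0^2/(1+2c)\le s^2$, so $c\ge\frac32$. This proves (A.4). From now on, $p$ is sufficiently small in terms of $C$.

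*Step 2: the fitted rewards.* The space $\mathcal F^\perp$ is spanned by $n=(1,-2p^2/\beta_2,p)$. It satisfies $|n_2|\le3p^2$ and $p^2\le\|n\|^2\le2p^2$. Solving (3.3) gives $\mu=r+\mu_0\tau n$, where
$$\tau=\frac{z-\frac34|n_2|\pi_2}{\pi_1+n_2^2\pi_2+p^2\pi_3+c\|n\|^2},\qquad z=\pi_1+\tfrac12p\pi_3 .$$
The numerator is at least $z-3p^2$, and the denominator is at most $z+(2+2C)p^2$. So there is an $L=L(C)$ such that $z\ge Lp^2$ implies $\tau\ge\frac78$.

If $\pi_2<\frac12$, then $z\ge p/4\ge Lp^2$. If $\pi_2\ge\frac12$, then (A.4) gives $\tau\ge-3C$. Hence $\tau\ge-3C$ always. The restriction $0\le\mu\le1$ projects $\tau$ onto an interval containing $[0,1]$, which preserves both lower bounds.

Put $g=\mu_0/8$. Substituting these bounds into $\mu=r+\mu_0\tau n$ gives two facts.

- **(a)** For every $\pi$, $\mu_3-\mu_2\ge g$ and $\mu_1-\mu_2\ge-56Cg$.
- **(b)** If $z\ge Lp^2$, and in particular if $\pi_2<\frac12$, then $\mu_1-\mu_3\ge\mu_3-\mu_2$.

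For (b), the difference of the two sides is at least $\mu_0\big(\tau(1-3p)-\frac34\big)\ge0$.

*Step 3: natural gradient.* By (a), $\pi_2/\pi_3$ is multiplied by at most $e^{-\eta g}$ at every step. So (b) eventually applies forever, and $\pi_3/\pi_1$ then shrinks in the same way. Hence $\pi_1\to1$.

*Step 4: plain gradient.* The logits follow $\theta_a\leftarrow\theta_a+\eta\pi_aA_a$, where $A_a=\mu_a-\mathbb E_\pi\mu$. Their sum is constant, and we take it to be zero. Then $Q:=\pi_1\pi_3/\pi_2^2=e^{-3\theta_2}$. Both initial policies have $Q\ge p^3$.

We claim that $Q\ge p^3$ implies $A_2\le-g(1-\pi_2)/2$. If $z\ge Lp^2$, this follows from (a) and (b). Otherwise $\pi_2\ge\frac12$ and $\pi_1<Lp^2$, so
$$\pi_1/\pi_3=\pi_1^2/(Q\pi_2^2)\le4L^2p .$$
Then (a) gives $A_2\le56Cg\pi_1-g\pi_3\le-g(\pi_1+\pi_3)/2$, proving the claim.

By induction, $\theta_2$ decreases and $Q\ge p^3$ at all times. In particular $1-\pi_2$ stays bounded away from zero. If $\theta_2$ is bounded below, the values of $\pi_2$ are summable over time. If not, $\pi_2^2\le1/Q\to0$. Either way $\pi_2\to0$.

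From some time on, (b) therefore holds, and $\theta_1$ gains at least $\eta g\pi_1(1-\pi_1)$ per step. We must have $\theta_1-\theta_2\to\infty$, since otherwise all logits would converge, contradicting $\pi_2\to0$. Once $\pi_1\ge\pi_2$, fact (b) gives
$$A_3=\pi_2(\mu_3-\mu_2)-\pi_1(\mu_1-\mu_3)\le0 .$$
Thereafter $\theta_2$ and $\theta_3$ do not increase, so $\pi_1$ increases. A limit below one would force $\theta_1\to\infty$, a contradiction. Hence $\pi_1\to1$. □

**Proof of Proposition 4.4.** Write
$$w=w_\pi,\quad z=\Pi^\perp w,\quad h=\mathbb E_\pi\hat m-\mu_0,\quad D=1+\|z\|^2/c,\quad\kappa=\mathbb E_\pi\mu-\mu_0 .$$
Along the flow, $w(\mu-\mu_0)=\dot w+\kappa w$. The optimality conditions of (3.3) therefore give $\mu=\hat m-(\dot z+\kappa z)/c$. Taking inner products with $w$ and with $\dot w$ yields
$$\kappa D=h-\dot D/2,\qquad\operatorname{Var}_\pi\mu=\dot h-\|\dot z\|^2/c-\kappa\dot D/2 .$$
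Since $S=h/\sqrt D$, it follows that
$$\sqrt D\,\dot S=\dot h-\frac{h\dot D}{2D}=\operatorname{Var}_\pi\mu+\frac{\|\dot z\|^2}c-\frac{\dot D^2}{4D}.$$
By Cauchy–Schwarz, $\dot D^2/4=\langle z,\dot z\rangle^2/c^2\le(D-1)\|\dot z\|^2/c$. Hence $\dot S\ge0$. □

### A.4 Regret Bounds

**Proof of Theorem 4.7.** Let $\delta=2\log K/T$ and $u=r-\bar\mu$. Define
$$|u|^2=c\|\Pi^\perp u\|^2+\lambda^{-1}\|\Pi u\|^2,\qquad e=c\,\Pi^\perp r+\lambda^{-1}(\Pi r-\hat m).$$
Here $e$ is the gradient at $r$ of the quadratic that defines $\Omega=\Omega_{c,\lambda}$. For $s\in(0,1]$, the function $\bar\mu+su$ takes values in $[0,1]$, and
$$\Omega(\bar\mu+su)-\Omega(\bar\mu)=s\langle e,u\rangle-s(1-s/2)|u|^2 .$$

Apply (4.1) to the policy $(1-s)\hat\pi_T+s\pi^*$, and bound $J(\hat\pi_T)$ by evaluating its objective at $\bar\mu+su$. The terms $(1-s)\mathbb E_{\hat\pi_T}\bar\mu$ cancel, leaving
$$s\,\mathbb E_{\pi^*}\bar\mu\le sV^{\hat\pi_T}+s\langle e,u\rangle-s(1-s/2)|u|^2+\delta .$$
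Divide by $s$, add $\langle w_{\pi^*},u\rangle$, and maximize the resulting quadratic over $u$:
$$V^{\pi^*}-V^{\hat\pi_T}\le\langle w_{\pi^*}+e,u\rangle-(1-s/2)|u|^2+\frac\delta s\le\frac{\hat B}{1-s/2}+\frac\delta s,$$
where
$$\hat B=\frac1{4c}\big\|\Pi^\perp w_{\pi^*}+c\,\Pi^\perp r\big\|^2+\frac\lambda4\big\|\Pi w_{\pi^*}+\lambda^{-1}(\Pi r-\hat m)\big\|^2 .$$

Use $(1-s/2)^{-1}\le1+s$. Take $s=\sqrt{\delta/\hat B}$ if $\hat B>\delta$, and $s=1$ otherwise. In both cases the regret is at most $(\sqrt{\hat B}+\sqrt\delta)^2$, which is concave and increasing in $\hat B$.

Finally, $\Pi r-\hat m$ has mean zero and expected squared norm at most $d/N$. With (4.2), this gives $\mathbb E\hat B\le B$. Jensen's inequality completes the proof. □

**Proof of Theorem 4.8.** Take $M$ equally likely contexts, uniform logging, and $\phi\equiv1$. In each context, independently, one uniformly random action has deterministic reward $\Delta=\varepsilon K/\sqrt{K-1}\le1$. All other actions have reward zero.

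Let $\pi^*$ play the rewarded action with probability $p=\zeta/\sqrt{K-1}\le1$, and follow $\beta$ otherwise. Direct calculation gives
$$\|\Pi^\perp r\|=\varepsilon,\qquad\|\Pi^\perp w_{\pi^*}\|=\zeta,\qquad\|\Pi w_{\pi^*}\|=1,\qquad V^{\pi^*}=\frac\Delta K+\varepsilon\zeta .$$

In a context absent from the log, every learner earns $\Delta/K$ on average over the random problem. The logged contexts have total mass at most $N/M$. Some problem therefore has expected regret at least $\varepsilon\zeta-N/M$. Let $M\to\infty$. □

**Proof of Corollary 4.9.** Since $r\in\mathcal M$, Theorem 4.5 gives $V^{\hat\pi_T}\ge J(\hat\pi_T)\ge J(\pi^*)-2\log K/T$. For the $\mu\in\mathcal M$ attaining $J(\pi^*)$,
$$V^{\pi^*}-J(\pi^*)=\langle\Pi w_{\pi^*},\Pi(r-\mu)\rangle+\langle\Pi^\perp w_{\pi^*},r-\mu\rangle .$$
The first term is at most $2Y\xi$. For the second, $\Pi^\perp w_{\pi^*}$ is orthogonal to $\mathcal F$, and $\mathbb E_\beta|\Pi^\perp w_{\pi^*}|\le1+Y$. So every $\mu'\in\mathcal M$ satisfies
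$$|\langle\Pi^\perp w_{\pi^*},\mu'\rangle|\le\min\{\varepsilon\zeta,\ (1+Y)\varepsilon_\infty\}.$$
Applying this to $r$ and to $\mu$ completes the proof. □
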